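\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dbf}{\operatorname{dbf}}

\title{Packing Constrained-Deadline Sporadic Tasks:\\
A Short Proof That There Is No APTAS Unless $\mathcal{P}=\mathcal{NP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partitioned scheduling, every recurrent real-time task is bound to one
processor, on which all its deadlines must be met. The multiprocessor
partitioned packing problem asks for the fewest identical processors that make
this possible. Chen, Bansal, Chakraborty, and von der Br\"uggen (ISAAC 2018)
proved that, for sporadic tasks with constrained deadlines, the problem has no
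asymptotic polynomial-time approximation scheme (APTAS) unless
$\mathcal{P}=\mathcal{NP}$. Their proof passes through vector packing and bounded
three-dimensional matching, and so depends on the PCP theorem. This paper gives
a short proof that needs only the $\mathcal{NP}$-completeness of
\textsc{Partition} and the standard demand bound test. It also gives an explicit
bound: unless $\mathcal{P}=\mathcal{NP}$, no algorithm running in time polynomial
in the binary input length has an asymptotic approximation factor below $3/2$,
even for constrained-deadline tasks with harmonic periods.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sporadic task $\tau_i$ describes a computation that a real-time system must
repeat indefinitely~\cite{Mok83}. It releases jobs at least $T_i$ time units
apart, and each job needs up to $C_i$ units of processor time within $D_i$ time
units of its release. The deadlines of a task set are \emph{implicit} if
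$D_i=T_i$ for all tasks, \emph{constrained} if $D_i\le T_i$ for all tasks, and
\emph{arbitrary} if no relation is imposed. In the \emph{multiprocessor
partitioned packing problem}, the tasks are to be divided among as few identical
processors as possible, each of which runs the preemptive earliest-deadline-first
(EDF) policy.

With implicit deadlines, a processor can host a set of tasks exactly when their
utilizations $C_i/T_i$ sum to at most $1$~\cite{LL73}. The problem is then bin
packing. Although it is $\mathcal{NP}$-hard to tell whether two bins suffice or
three are needed, this gap of $3/2$ does not persist when the optimum is large:
bin packing has an asymptotic polynomial-time approximation scheme
(APTAS)~\cite{VL81}. For arbitrary deadlines, Chen and Chakraborty~\cite{CC12}
showed that an APTAS would imply $\mathcal{P}=\mathcal{NP}$. Chen, Bansal,
Chakraborty, and von der Br\"uggen~\cite{CBCB18} settled the remaining case by
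proving the same for constrained deadlines. Their theorem is the subject of this
paper.

The proof in~\cite{CBCB18}, the only earlier one that we know, adapts Woeginger's
reduction~\cite{Woeginger97} for two-dimensional vector packing. It starts from
bounded three-dimensional matching, whose inapproximability follows from its MAX
SNP-completeness~\cite{Kann91} and the PCP theorem~\cite{ALMSS98}. Triples are
encoded by integers, and the integers by specially restricted vectors. An
analysis of the bins that can hold four or five vectors relates the two optima,
and a further reduction turns the vectors into tasks. Woeginger's original
argument has an error, which is pointed out in~\cite{CBCB18}. Ray~\cite{Ray21}
gave a corrected proof, with the asymptotic lower bound $600/599$, for
unrestricted two-dimensional vectors. It too starts from the inapproximability
of three-dimensional matching.

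\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & Chen et al.~\cite{CBCB18} & this paper\\
\hline
source of hardness & bounded 3-dimensional matching & \textsc{Partition}\\
PCP theorem & used & not used\\
intermediate problem & dominated vector packing & fixed-order scheduling\\
excluded asymptotic factors & some constant above $1$ & all constants below $3/2$\\
hard task sets have & two distinct relative deadlines & harmonic periods\\
\hline
\end{tabular}
\caption{The two hardness proofs for packing constrained-deadline tasks. Both
lower bounds assume $\mathcal{P}\neq\mathcal{NP}$.}
\label{tab:summary}
\end{table}

\medskip\noindent\textbf{Our Contributions}\quad
We show that constrained deadlines make the elementary gap between two and three
bins persist. From a \textsc{Partition} instance and any $k\ge1$, we build a task
set that needs $2k$ processors if the answer is yes and at least $3k$ otherwise.
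The task set consists of $k$ copies of one bin packing instance, and no processor
can serve two copies. Unless $\mathcal{P}=\mathcal{NP}$, this excludes every
asymptotic factor below $3/2$ in polynomial time, and hence an APTAS
(Theorem~\ref{thm:main}). Table~\ref{tab:summary} compares the two proofs.

The construction has two steps. In Section~\ref{sec:embedding}, a one-line
recurrence expresses the fixed-order scheduling problem of Berger, Rouhani, and
Schr\"oder~\cite{BRS24} exactly as a task packing problem. In
Section~\ref{sec:gap}, the copies are kept apart in that problem simply by
listing them at decreasing scales.

Several ingredients have precedents. Repeating a hard instance while keeping the
copies apart is a standard way to make a lower bound asymptotic. Related results
are Queyranne's asymptotic bound of $3/2$ for bin packing with precedence
constraints~\cite{Queyranne85} and the asymptotic bound of $2$ by Eisenbrand et
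al.~\cite{EHNSVW10} for non-preemptive, strictly periodic tasks with harmonic
periods. Tasks with rapidly growing deadlines and $C_i$ close to $D_i$ occur in
the worst-case examples of~\cite{CBCB18}, and the reduction there also uses a
deadline that is a common multiple of other periods. Our
condition~\eqref{eq:condition} is the time-demand inequality of Lehoczky, Sha,
and Ding~\cite{LSD89} evaluated at the deadline, and exact tests for general
harmonic task sets are due to Bonifaci et al.~\cite{BMMW13}. None of these
results is assumed in the proof.

\section{System Model}
\label{sec:model}

\subsection{Task and Platform Model}

The input is a set $\mathbf{T}=\{\tau_1,\ldots,\tau_N\}$ of independent sporadic
tasks. Task $\tau_i$ has execution time $C_i$, relative deadline $D_i$, and period
$T_i$, all written in binary, with $0<C_i\le D_i\le T_i$. Its \emph{utilization}
is $u_i=C_i/T_i$ and its \emph{density} is $C_i/D_i$. The periods are
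\emph{harmonic} if, of any two, one is an integer multiple of the other. A subset
of $\mathbf{T}$ is \emph{feasible} if preemptive EDF on one unit-speed processor
meets all its deadlines under every permitted release pattern.

\subsection{Problem Definition}

\begin{definition}
\emph{The multiprocessor partitioned packing problem:} Split $\mathbf{T}$ into as
few feasible subsets as possible, one for each processor.
\end{definition}

Let $M^*$ denote the optimum. An algorithm has \emph{asymptotic approximation
factor} $\rho$ if there is a constant $\alpha\ge0$ such that it always returns a
partition into at most $\rho M^*+\alpha$ feasible subsets. An APTAS provides, for
each fixed $\epsilon>0$, a polynomial-time algorithm with asymptotic factor
$1+\epsilon$. The constant $\alpha$ may depend on $\epsilon$.

\subsection{Demand Bound Function}

For $t\ge0$, the \emph{demand bound function} of a constrained-deadline task is
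\[
  \dbf(\tau_i,t)=\left(\left\lfloor\frac{t-D_i}{T_i}\right\rfloor+1\right)C_i .
\]
It counts $C_i$ once for each of the deadlines $D_i, D_i+T_i, D_i+2T_i,\ldots$
that is at most $t$. The test of Baruah, Mok, and Rosier~\cite{BMR90} states that
a subset $\mathbf{T}'$ is feasible if and only if
$\sum_{\tau_i\in\mathbf{T}'}\dbf(\tau_i,t)\le t$ for all $t\ge0$. Directly from the
formula, $\dbf(\tau_i,0)=0$ and
\begin{equation}
  \label{eq:shift}
  \dbf(\tau_i,t)=u_i s+\dbf(\tau_i,t-s)
  \qquad\text{if $s\in[0,t]$ is an integer multiple of $T_i$.}
\end{equation}

\section{Non-Existence of an APTAS for Constrained Deadlines}
\label{sec:noAPTAS}

We define the intermediate problem, reduce it to task packing, and then create
the gap in it.

\subsection{The Fixed-Order Scheduling Problem}

In the following problem from~\cite{BRS24}, each machine processes its items once,
in the order of their indices.

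\begin{definition}
\emph{The fixed-order scheduling (FOS) problem:} The input is a list of items
$1,\ldots,N$, where item $i$ has an integer size $p_i$ and an integer due date
$d_i$ with $1\le p_i\le d_i$. A set $S$ of items \emph{fits} on a machine if
\begin{equation}
  \label{eq:fits}
  p_i+\sum_{j\in S,\,j<i}p_j\le d_i\qquad\text{for every } i\in S.
\end{equation}
The goal is to partition the items into as few fitting sets as possible.
\end{definition}

\subsection{FOS Problem and Packing Problem}
\label{sec:embedding}

A job of $\tau_i$ leaves a fraction $1-C_i/D_i$ of its window free. A task
$\tau_j$ whose period divides $D_i$ can claim a fraction $u_j$ of that window. We
therefore let the utilization represent the size of an item, and the free
fraction its slack $d_i-p_i$.

Given an FOS instance, put $K=\max_i d_i$ and $T_0=K$. For $i=1,\ldots,N$, define
task $\tau_i$ by
\begin{equation}
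  \label{eq:tasks}
  D_i=p_i\,T_{i-1},\qquad T_i=(K-d_i+p_i)\,T_{i-1},\qquad C_i=\frac{p_i\,T_i}{K}.
\end{equation}
These are positive integers, and $T_j$ divides both $D_i$ and $T_i$ whenever
$j<i$. Moreover,
\begin{equation}
  \label{eq:ratios}
  u_i=\frac{p_i}{K}\qquad\text{and}\qquad \frac{C_i}{D_i}=1-\frac{d_i-p_i}{K}.
\end{equation}
Since $p_i\le d_i\le K$, we have $C_i\le D_i\le T_i$.

\begin{lemma}
\label{lem:exact}
A set $S$ of items fits on a machine if and only if $\{\tau_i : i\in S\}$ is
feasible.
\end{lemma}

\begin{proof}
By~\eqref{eq:ratios}, condition~\eqref{eq:fits} is equivalent to
\begin{equation}
  \label{eq:condition}
  \frac{C_i}{D_i}+\sum_{j\in S,\,j<i}u_j\le1\qquad\text{for every } i\in S.
\end{equation}

\textbf{If:} Let $i\in S$. We have $\dbf(\tau_i,D_i)=C_i$, and \eqref{eq:shift}
gives $\dbf(\tau_j,D_i)=u_jD_i$ for $j<i$. Feasibility bounds the total demand at
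$t=D_i$ by $D_i$. Dividing by $D_i$ yields~\eqref{eq:condition}.

\textbf{Only if:} We use induction on $|S|$, the empty set being trivial. Let
$i=\max S$. The set $S'=S\setminus\{i\}$ also fits, so its tasks are feasible. Fix
$t\ge0$ and write $\dbf(\tau_i,t)=qC_i$. If $q=0$, the total demand at $t$ is that
of $S'$, which is at most $t$. Otherwise, let $s=D_i+(q-1)T_i$ be the last deadline
counted. Then $qD_i\le s\le t$, and $s$ is a multiple of $T_j$ for every $j\in S'$.
By~\eqref{eq:shift}, the feasibility of the tasks of $S'$,
and~\eqref{eq:condition}, in this order,
\begin{align*}
  \sum_{j\in S}\dbf(\tau_j,t)
  &= qC_i+s\sum_{j\in S'}u_j+\sum_{j\in S'}\dbf(\tau_j,t-s)\\
  &\le s\Bigl(\frac{C_i}{D_i}+\sum_{j\in S'}u_j\Bigr)+(t-s)\;\le\; t.\qedhere
\end{align*}
\end{proof}

\begin{theorem}
\label{thm:embedding}
Every FOS instance can be transformed in polynomial time into a
constrained-deadline task set with harmonic periods and the same optimum.
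\end{theorem}

\begin{proof}
The tasks~\eqref{eq:tasks} have constrained deadlines and harmonic periods, and
Lemma~\ref{lem:exact} shows that the optima agree. Since $T_i\le KT_{i-1}$, all
parameters are integers at most $K^{N+1}$. They thus have polynomially many bits
and can be computed in polynomial time.
\end{proof}

\subsection{Hardness of the FOS Problem}
\label{sec:gap}

An instance of \textsc{Partition} consists of positive integers $a_1,\ldots,a_n$
and $B$ with $\sum_\ell a_\ell=2B$. The question is whether the $a_\ell$ can be
split into two groups of sum $B$ each. This problem is
$\mathcal{NP}$-complete~\cite{Karp72,GJ79}. We may assume $a_\ell\le B$ for all
$\ell$, as the answer is otherwise no.

\begin{theorem}
\label{thm:gap}
Given a \textsc{Partition} instance and an integer $k\ge1$, one can construct, in
time polynomial in $k$ and the input length, an FOS instance whose optimum is $2k$
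if the answer is yes and at least $3k$ if the answer is no.
\end{theorem}

\begin{proof}
List $k$ blocks of items in the order $r=k-1,k-2,\ldots,0$. Block $r$ has $n$
items, with
\[
  \text{sizes } a_1B^r,\ldots,a_nB^r\qquad\text{and common due date } B^{r+1}.
\]
All these numbers are at most $B^k$, which gives the time bound.

No fitting set meets two blocks. Indeed, if item $i$ is in block $r$ and item $j$
is in an earlier block, then $p_j\ge B^{r+1}=d_i$, so $p_i+p_j>d_i$. Within a block
the due dates are equal, so a set fits exactly when the corresponding $a_\ell$ sum
to at most $B$. The optimum is therefore $k$ times the least number of bins of
capacity $B$ that hold $a_1,\ldots,a_n$. That number is $2$ if the answer is yes
and at least $3$ otherwise.
\end{proof}

Combining Theorems~\ref{thm:embedding} and~\ref{thm:gap} gives the theorem of Chen
et al.~\cite{CBCB18} in a stronger form.

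\begin{theorem}
\label{thm:main}
Unless $\mathcal{P}=\mathcal{NP}$, the multiprocessor partitioned packing problem
for constrained-deadline task sets has no polynomial-time algorithm with an
asymptotic approximation factor $\rho<3/2$, even when the periods are harmonic. In
particular, it has no APTAS unless $\mathcal{P}=\mathcal{NP}$.
\end{theorem}

\begin{proof}
Suppose that a polynomial-time algorithm always uses at most $\rho M^*+\alpha$
processors, where $\rho<3/2$. Fix an integer $k>\alpha/(3-2\rho)$. Given a
\textsc{Partition} instance, apply Theorem~\ref{thm:gap} and then
Theorem~\ref{thm:embedding}, and run the algorithm on the resulting task set. If
the answer is yes, it uses at most $2k\rho+\alpha<3k$ processors. If the answer is
no, it uses at least $3k$. This decides \textsc{Partition} in polynomial time. An
APTAS with $\epsilon=1/4$ would be such an algorithm.
\end{proof}

\section{Concluding Remarks}
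\label{sec:conclusion}

A constrained deadline allows the density of a task to be close to $1$ while its
utilization is tiny. This freedom is enough to keep copies of a bin packing
instance on separate processors, so the absolute lower bound of $3/2$ for bin
packing becomes an asymptotic lower bound for task packing.

Our task sets have many distinct deadlines, and the ratios $D_{\max}/D_{\min}$ and
$T_i/D_i$ can be very large. The bound of $3/2$ is therefore not claimed for unary
input or for task sets in which these ratios are bounded. The reduction
in~\cite{CBCB18} produces only two distinct deadlines and bounded ratios
$T_i/D_i$. These restrictions are not part of the theorem stated there, and our
proof does not recover them. We also do not determine whether $3/2$ is the best
possible asymptotic lower bound, for harmonic or for general periods.

\end{document}
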